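\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\Max{\operatorname{Max}}
\def\Av{\operatorname{Av}}

\title{Spitzer's formula within a factor two for queues with\\ additive on--off dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a single-server queue with batch Poisson arrivals, a setup time at the start of each
busy period, and dependent service times. A service time is a sum of independent components,
each switched on and off either by a nonnegatively correlated two-state Markov chain or by
Poisson incidents of general duration. With $K$ chains this is an $M^X/\text{semi-Markov}/1$
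queue with $2^K$ types. We prove that Spitzer's formula for independent increments, evaluated
at the dependent partial sums, gives the mean number of customers in the system within a factor
two. This holds at every stable load, for any number of components and any correlation times.
The formula involves no roots or unknown boundary probabilities. The same factor is obtained
for the mean workload of fluid queues with non-identical Markovian on--off sources, and of
Gaussian queues whose input rate has a completely monotone covariance. For general semi-Markov
services no universal factor exists.
\end{abstract}

\section{Introduction}

Dependence between service times often has several causes at once. A machine may be slowed down
by a worn tool, a poor lot of material and an inexperienced operator, and each of these affects
a run of successive jobs on its own time scale. With independent service times, the
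Pollaczek--Khinchine formula gives the mean queue length at every load. One would like a
substitute for it that can be trusted under dependence of this kind.

In this paper we provide one. Let $A_n$ be the number of customers arriving during the $n$th
service time, let $\rho=\E[A_n]<1$, and put
\begin{equation}\label{Lambda}
\Lambda=\sum_{n=1}^\infty\frac1n\,\E\big[(A_1+\dots+A_n-n)^+\big].
\end{equation}
If the service times are independent, the formula of Kac and Spitzer \cite{kac,spitzer} says
that the mean number in the system at an arbitrary time is $\E[X^{arb}]=\rho+\Lambda$. Its proof
permutes the increments, which is not allowed under Markov dependence. We show that
\begin{equation}\label{main}
\tfrac12(\rho+\Lambda)\le \E[X^{arb}]\le 2(\rho+\Lambda)
\end{equation}
whenever the causes of dependence act additively and independently of each other, and each is
a nonnegatively correlated two-state Markov chain or a Poisson stream of incidents. A setup
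time adds an explicit constant to $\rho+\Lambda$.

Queues with semi-Markov services go back to the 1960s \cite{neuts}. The exact solution for $N$
types and batch arrivals \cite{questa} requires $N-1$ zeros of a determinant and a linear system
for $N$ boundary probabilities. With $K$ binary causes, $N=2^K$. Abhishek, Boon and
N\'u\~nez-Queija \cite{source} include an exceptional first service and show that the unknowns
disappear in heavy traffic, where the scaled queue length is exponential. Their theorem is the
starting point of this work. It concerns a fixed chain as $\rho\uparrow1$, and at a given load
it can be far off if the types change slowly. Formulas and bounds for the mean at all loads are
given in \cite{falin,grosof} for Markov-modulated queues. They leave a boundary term
undetermined, and the general bounds on that term grow with the correlation time.

The same difficulty arises for superposed on--off sources. The mean has a closed form when a
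single active source keeps the server busy \cite{viterbi}. Otherwise the exact solution is a
spectral expansion \cite{ams,stern}, whose size is in general exponential in the number of
distinct sources. For fractional Brownian input with $H>1/2$, the bounds on the mean in
\cite{bdm} differ by a factor that diverges as $H\uparrow1$. Spitzer's identities have recently
been used as a heuristic for the maximum of fractional Brownian motion \cite{mukeru}. We know of
no earlier formula for superposed on--off sources with a relative error that is bounded
uniformly in the load, the number of sources and their time scales.

The proof of \eqref{main} slides a window along the partial sums. The maximum over the window
and the average over the window never move in opposite directions. The upward movements of the
maximum add up to the true mean, and those of the average add up to $\Lambda$. We compare the
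two one source at a time, by moving a single run of that source from one end of the window to
the other.

Section~\ref{model} describes the model. In Section~\ref{stationary} we prove bounds for the
expected maximum over any horizon, and deduce \eqref{main}. Section~\ref{heavy} treats heavy
traffic and the fluid and Gaussian models. Section~\ref{numerical} contains a numerical example.

\section{Model description}\label{model}

Batches of i.i.d.\ sizes $B\ge1$ arrive according to a Poisson process with rate $\lambda$, and
customers are served one at a time. To describe the service times, call a stationary integrable
sequence $(\xi_j)_{j\in\mathbb Z}$ a \emph{source} if it is of one of the following kinds.
\begin{itemize}
\item[(I)] \emph{Independent.} The $\xi_j$ are i.i.d.\ real random variables.
\item[(M)] \emph{Markovian on--off.} $\xi_j=J_jY_j$, where $(J_j)$ is a stationary Markov chain
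on $\{0,1\}$ that jumps from $0$ to $1$ with probability $p>0$ and from $1$ to $0$ with
probability $q>0$, and $p+q\le1$. The $Y_j\ge0$ are i.i.d.\ and independent of the chain.
\item[(P)] \emph{Poisson incidents.} For $s\in\mathbb Z$ and $\tau\ge1$, the number of incidents
occupying $\{s,\dots,s+\tau-1\}$ is Poisson with mean $\nu_\tau$, where
$\sum_\tau\tau\nu_\tau<\infty$. Each incident adds a nonnegative amount to $\xi_j$ for every $j$
that it occupies, with a distribution that may depend on $\tau$. All counts and amounts are
independent.
\end{itemize}
The condition $p+q\le1$ says that the chain is nonnegatively correlated. Kind (P) is the
discrete-time $M/G/\infty$ input model, which may be long-range dependent. A sum of finitely
many independent sources is called \emph{admissible}. An admissible sequence is stationary,
satisfies the strong law of large numbers, and is reversible: $(\xi_{-j})$ has the same law as
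$(\xi_j)$.

We assume that the regular service times $(G_n)$ are a sum of finitely many independent
nonnegative sources, independent of the arrivals. The first service of a busy period is
exceptional in that it is preceded by a setup time. The setup times are independent copies of
$U\ge0$ and are independent of everything else. Throughout,
\[
\rho=\lambda\E[B]\E[G_1]<1,\qquad \E[B^2]<\infty,\qquad \E[U^2]<\infty .
\]
With one source of kind (I) and $K$ of kind (M), the vector of the $K$ chain states is the
customer type. We then have the $M^X/\text{semi-Markov}/1$ queue of \cite{source} with $N=2^K$,
and with the same type transitions after exceptional and regular services.

Let $A_n$ be the number of arrivals during $G_n$. Given the lengths of the service components,
the numbers of arrivals during them are independent and compound Poisson. Replacing each
component by its number of arrivals shows that
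\begin{equation}\label{xi}
\xi_n=A_n-1\quad\text{is admissible.}
\end{equation}

The terms of \eqref{Lambda} are explicit. In the case of $2^K$ types, let $P_i$ be the
transition matrix of chain $i$ and $\pi_i$ its stationary row vector. Let $Y_i(z)$ be the
generating function of the number of arrivals during component $i$ when it is on, where $i=0$
refers to the independent component. Then
\[
\Phi_n(z):=\E[z^{A_1+\dots+A_n}]
=Y_0(z)^n\prod_{i=1}^K\pi_i\big(P_i\operatorname{diag}(1,Y_i(z))\big)^n\mathbf 1,
\]
and the $n$th term of \eqref{Lambda} equals $\rho-1+\sum_{j<n}(1-j/n)[z^j]\Phi_n(z)$. Only
$2\times2$ matrices occur.

\section{Stationary queue length analysis}\label{stationary}

We first express the mean queue length as an expected maximum. We then bound the expected
maximum for an arbitrary admissible sequence, and finally return to the queue. We write $S_0=0$
and $S_n=\xi_1+\dots+\xi_n$.

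\subsection{Reduction to an expected maximum}

Let $\xi_n$ be as in \eqref{xi}, and let $X_n$ be the number of customers left behind by the
$n$th departure. Let $D$ be distributed as one batch plus the arrivals during one setup time.
The number $Q_n=X_n-A_n$ of customers waiting when the regular part of service $n$ starts
satisfies
\[
Q_{n+1}=Q_n+\xi_n+D_n1_{\{Q_n+\xi_n=-1\}},
\]
where the $D_n$ are independent copies of $D$, independent of $(\xi_n)$.

Let $(L_n)$ be the stationary solution of $L_{n+1}=(L_n+\xi_n)^+$. By Loynes' construction
\cite{loynes} and reversibility, $L_n$ is distributed as $\sup_{k\ge0}S_k$. Write $Q_n=L_n+R_n$
with $R_n\ge0$. The recursion for $Q_n$ holds if $R_n$ changes only when $L_n+\xi_n=-1$, and then
moves from $j\ge1$ to $j-1$, or from $0$ to $D_n-1$. This move preserves the distribution
$\P(R=j)=\P(D>j)/\E[D]$, $j\ge0$. Hence there is a stationary solution in which $R_n$ has this
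distribution and is independent of $(\xi_j)$. This is a decomposition of Fuhrmann--Cooper type
\cite{fc}. The stationary law is unique, since the state with an empty system, all chains off
and no incident in progress can be reached from every state.

By PASTA and level crossing, the queue length at departures is distributed as $X^{arb}$ plus an
independent variable with probabilities $\P(B>j)/\E[B]$, $j\ge0$; see \cite{questa,source}.
Therefore
\begin{equation}\label{reduction}
\E[X^{arb}]=\rho+\theta+\E\Big[\sup_{k\ge0}S_k\Big],
\end{equation}
where
\begin{equation}\label{theta}
\theta=\frac{\E[D(D-1)]}{2\E[D]}-\frac{\E[B(B-1)]}{2\E[B]}
=\frac{\lambda\E[B]\,(2\E[U]+\lambda\E[U^2])}{2(1+\lambda\E[U])}\ge0 .
\end{equation}

\subsection{Moving a run}

For $x\in\mathbb R^\ell$ with partial sums $s_0=0,s_1,\dots,s_\ell$, define
\[
\Max(x)=\max_{0\le t\le\ell}s_t,\qquad \Av(x)=\frac1{\ell+1}\sum_{t=0}^\ell s_t .
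\]
We compare a source that starts on and ends off with one that starts off and ends on.

Fix integers $a,b\ge k\ge1$ and put $\ell=a+b$. Consider the binary words with $a$ ones, $b$
zeros and exactly $2k$ runs. Let $\mathcal W^{10}$ be the set of those that start with $1$, and
$\mathcal W^{01}$ the set of those that start with $0$. Let $Y_1,\dots,Y_a\ge0$ be i.i.d.\ and
integrable, with sum $\Sigma$. Draw a word uniformly from $\mathcal W^{10}$, independently of
the $Y_j$, and replace its ones by $Y_1,\dots,Y_a$ in this order. Call the resulting vector
$x^{10}$, and define $x^{01}$ likewise. For $y\in\mathbb R^\ell$ and a bounded measurable
function $\omega\ge0$, put
\begin{equation}\label{Delta}
\Delta(F)=\E[\omega(\Sigma)F(y+x^{10})]-\E[\omega(\Sigma)F(y+x^{01})].
\end{equation}

\begin{lemma}\label{run}
For all such $y$ and $\omega$, we have $\Delta(\Av)\ge0$ and
\[
0\le\Delta(\Max)\le\frac{2(\ell+1)}{\ell}\,\Delta(\Av).
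\]
\end{lemma}

\begin{proof}
Extend $(Y_j)$ periodically and put $Y[j]=Y_1+\dots+Y_j$. This is nondecreasing in $j$. By
exchangeability,
\[
\E\big[\omega(\Sigma)Y[j]\big]=j\mu\quad(j\ge0),\qquad\text{where }
\mu=\E[\omega(\Sigma)\Sigma]/a\ge0 .
\]
Let $w$ be the word behind $x^{10}$, and let $N_w(t)$ count the ones among its first $t$
letters. The partial sums of $x^{10}$ are $Y[N_w(t)]$. The lengths of the $k$ runs of ones are
exchangeable, and so have mean $a/k$. Similarly, the runs of zeros have mean length $b/k$.

Move the first run of $w$, consisting of $r$ ones, to the end, and call the new word $w'$. This
is a bijection from $\mathcal W^{10}$ to $\mathcal W^{01}$, so $w'$ is uniform. The difference
$N_w(t)-N_{w'}(t)$ is the number of zeros of $w$ in positions $t+1,\dots,t+r$, read cyclically.
Hence
\begin{equation}\label{clock}
N_{w'}\le N_w\le N_{w'}+r,\qquad \sum_{t=0}^{\ell}\big(N_w(t)-N_{w'}(t)\big)=rb ,
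\end{equation}
where the term with $t=\ell$ vanishes. Filling both words with $Y_1,\dots,Y_a$ gives
\[
\Delta(\Max)\ge0,\qquad \Delta(\Av)=\frac{ab\,\mu}{k(\ell+1)} .
\]

For the upper bound, fill $w'$ with $Y_{r+1},\dots,Y_{r+a}$ instead. Given $w$, these variables
are again i.i.d.\ and have sum $\Sigma$, so \eqref{Delta} is unchanged. The partial sums of
$x^{01}$ are now
\[
Y[N_{w'}(t)+r]-Y[r]\ \ge\ Y[N_w(t)]-Y[r].
\]
Whatever $y$ is, it follows that $\Max(y+x^{10})-\Max(y+x^{01})\le Y[r]$. Thus
$\Delta(\Max)\le a\mu/k$.

This argument used only that $w'$ is uniform and that $N_w\le N_{w'}+r$. Both remain true if we
instead form $w'$ by moving the last run of $w$, consisting of $r$ zeros, to the front. Now
$\E[r]=b/k$, so also $\Delta(\Max)\le b\mu/k$. Altogether,
\[
\Delta(\Max)\le\frac{\min(a,b)\,\mu}{k}=\frac{\ell+1}{\max(a,b)}\,\Delta(\Av),
\]
and $\max(a,b)\ge\ell/2$.
\end{proof}

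Because $y$ is arbitrary, the lemma can be applied to one source while all the others are held
fixed. This is why the constant in the next lemma does not depend on the number of sources.

\begin{lemma}\label{trend}
Let $(\xi_j)$ be admissible and let $\ell,m\ge1$. Put $x=(\xi_1,\dots,\xi_\ell)$ and
\[
Z_-=\sum_{j=1-m}^0\xi_j,\qquad Z_+=\sum_{j=\ell+1}^{\ell+m}\xi_j,\qquad
\delta_{\ell,m}=1_{\{Z_-+S_\ell>0\}}-1_{\{S_\ell+Z_+>0\}} .
\]
Then
\[
0\le\E[\Max(x)\delta_{\ell,m}]\le\frac{2(\ell+1)}{\ell}\,\E[\Av(x)\delta_{\ell,m}].
\]
\end{lemma}

\begin{proof}
Pass from the first indicator to the second by replacing, for one source at a time, its
contribution to $Z_-$ by its contribution to $Z_+$. This writes $\delta_{\ell,m}$ as a
telescoping sum with one term for each source. In each term, condition on all other sources. It
then suffices to prove, for a single source and for fixed $y\in\mathbb R^\ell$ and
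$c\in\mathbb R$, that
\begin{equation}\label{single}
0\le\E[\Max(y+x)\delta]\le\frac{2(\ell+1)}{\ell}\,\E[\Av(y+x)\delta],
\end{equation}
where $\delta=h(S_\ell+Z_-)-h(S_\ell+Z_+)$ and $h(u)=1_{\{u>c\}}$.

\emph{Kind (I).} Here $\E[\delta\mid x]=0$, so both expectations vanish.

\emph{Kind (M).} Let $H_i$ be the law of $Z_+$ given $J_\ell=i$. By reversibility it is also the
law of $Z_-$ given $J_1=i$. Since $p\le1-q$, a chain started in $1$ can be coupled to stay above
a chain started in $0$. So $H_1$ stochastically dominates $H_0$. By the Markov property,
\[
\E[\delta\mid J_1,\dots,J_\ell,x]=(J_1-J_\ell)\,\omega(S_\ell),\qquad
\omega(u)=\int h(u+z)\,(H_1-H_0)(dz)\ge0 .
\]
Only words $(J_1,\dots,J_\ell)$ with $J_1\ne J_\ell$ contribute. For given $a,b,k$, every word
in $\mathcal W^{10}\cup\mathcal W^{01}$ has the same probability,
\[
\frac{(pq)^k(1-q)^{a-k}(1-p)^{b-k}}{p+q}.
\]
Hence $\E[F(y+x)\delta]$ is a linear combination of the quantities \eqref{Delta}, with
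nonnegative coefficients that do not depend on $F$. Lemma~\ref{run} gives \eqref{single}.

\emph{Kind (P).} Only finitely many incidents meet $\{1-m,\dots,\ell+m\}$. Their intensity is
invariant under the reflection $j\mapsto\ell+1-j$. Their joint law is therefore unchanged if each
is reflected according to its own fair coin. Condition on the intervals before the coins are
tossed. The incidents are then independent, and by telescoping once more we may assume that there
is just one. Let $a$ be the number of sites it occupies in $\{1,\dots,\ell\}$.

If $a=0$ or $a=\ell$, the coin does not affect $x$ and interchanges the laws of $Z_-$ and $Z_+$.
So $\E[\delta\mid x]=0$. If the incident lies inside $\{1,\dots,\ell\}$, then $\delta=0$. In the
remaining case, for one outcome of the coin it occupies $1,\dots,a$ and extends to the left, so
that $Z_+=0$ and $Z_-$ is a variable $Z\ge0$ independent of $x$. The other outcome is the mirror
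image. Thus $\E[F(y+x)\delta]=\Delta(F)/2$, with $k=1$ and $\omega(u)=\E[h(u+Z)]-h(u)\ge0$.
Lemma~\ref{run} applies again.
\end{proof}

\subsection{The sliding window}

Let $(\xi_j)$ be admissible, and put $M_n=\E[\max_{0\le k\le n}S_k]$. For $n\ge1$, define
\[
f_n=M_n-M_{n-1},\qquad e_n=\frac{\E[S_n^+]}n,\qquad
g_n=\E[\xi_1;S_n>0]=\E[\xi_n;S_n>0],
\]
where the last equality holds by reversibility. Write $\Lambda_n=e_1+\dots+e_n$ and
$\Gamma_n=g_1+\dots+g_n$. Clearly $f_1=e_1=g_1$.

Fix $n\ge2$, put $\ell=n-1$ and $x=(\xi_1,\dots,\xi_\ell)$, and consider the window maxima
\[
V_j=\max(S_j,\dots,S_{j+\ell})=S_j+\Max(\xi_{j+1},\dots,\xi_{j+\ell}).
\]
In passing from $V_0$ to $V_1$, the point $S_0=0$ is replaced by $S_n$. So $V_1\ge V_0$ if
$S_n>0$, and $V_1\le V_0$ otherwise. Moreover $(V_1-V_0)^+=(S_n-V_0)^+$, which has mean $f_n$.
By stationarity,
\begin{equation}\label{window}
f_n=\E[(V_{j+1}-V_j)^+]=\E[V_1-V_0;S_n>0],\qquad j\ge0 .
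\end{equation}

\paragraph{Upper bound.}
We have the two pathwise identities
\begin{align*}
V_1-V_0&=\xi_1+\Max(\xi_2,\dots,\xi_n)-\Max(x),\\
S_n/n&=\xi_1+\Av(\xi_2,\dots,\xi_n)-\Av(x).
\end{align*}
Take expectations on $\{S_n>0\}$, and shift time by one step in the middle terms. This gives
\begin{equation}\label{identities}
f_n-g_n=\E[\Max(x)\delta_{\ell,1}],\qquad e_n-g_n=\E[\Av(x)\delta_{\ell,1}].
\end{equation}
For $n=2$ both right-hand sides vanish by reversibility, so $f_2=e_2=g_2$. In general,
Lemma~\ref{trend} yields
\begin{equation}\label{termwise}
g_n\le f_n,\qquad g_n\le e_n,\qquad f_n-e_n\le\Big(1+\frac2{n-1}\Big)(e_n-g_n).
\end{equation}
To sum these inequalities, introduce, for $n\ge1$,
\begin{equation}\label{cn}
c_n=g_n-\E[S_n^+]+\E[S_{n-1}^+]=\E\big[S_{n-1}^+-S_{n-1}1_{\{S_n>0\}}\big]\ge0 .
\end{equation}
Then
\begin{equation}\label{Gamma}
\Gamma_n=\E[S_n^+]+\sum_{k=1}^nc_k\ge0,
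\end{equation}
and, for $n\ge2$,
\begin{equation}\label{decr}
0\le e_n-g_n=(n-1)(e_{n-1}-e_n)-c_n\le(n-1)(e_{n-1}-e_n).
\end{equation}
In particular $(e_n)$ is nonincreasing.

For $n\ge3$ the factor in \eqref{termwise} is at most $2$, so
$M_n-\Lambda_n\le2(\Lambda_n-\Gamma_n)$. Alternatively, by \eqref{decr}, the terms
$2(e_k-g_k)/(k-1)$ sum to at most $2e_1$. This gives
$M_n-\Lambda_n\le\Lambda_n-\Gamma_n+2e_1$.

\paragraph{Lower bound.}
Now slide the window over its whole length. By \eqref{window}, and a shift of time by $\ell$
steps,
\[
\ell f_{\ell+1}\ \ge\ \E[V_\ell-V_0;S_{2\ell}>0]
=\E[S_\ell;S_{2\ell}>0]+\E[\Max(x)\delta_{\ell,\ell}].
\]
The first term on the right equals $\E[S_{2\ell}^+]/2$ by reversibility. The second is
nonnegative by Lemma~\ref{trend}. Hence
\[
f_{\ell+1}\ge e_{2\ell}\ge\tfrac12(e_{2\ell}+e_{2\ell+1}),\qquad\ell\ge1,
\]
and so $M_n\ge\Lambda_{2n-1}/2\ge\Lambda_n/2$. We have proved the following theorem.

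\begin{theorem}\label{thm:max}
For every admissible sequence and every $n\ge1$, we have $0\le\Gamma_n\le\Lambda_n$ and
\[
\max\{\tfrac12\Lambda_n,\ \Gamma_n\}\ \le\ \E\Big[\max_{0\le k\le n}S_k\Big]\ \le\
\min\{3\Lambda_n-2\Gamma_n,\ \ 2\Lambda_n-\Gamma_n+2\E[\xi_1^+]\}.
\]
\end{theorem}

For i.i.d.\ increments $\Gamma_n=\Lambda_n$, and the theorem reduces to the Kac--Spitzer formula.

\subsection{The mean queue length}

Return to $\xi_n=A_n-1$. The walk $(S_n)$ is integer-valued, moves down by at most one at each
step, and tends to $-\infty$. We use this to absorb the additive term in
Theorem~\ref{thm:max}.

By \eqref{cn}, $c_k\ge\P(S_{k-1}>0\ge S_k)$. The walk leaves the positive half-line as often as
it enters it. Also, $(\xi_k,S_{k-1})$ has the same law as $(\xi_0,S_{k-1})$, by reversibility.
Therefore
\[
\sum_{k\ge1}c_k\ \ge\ \sum_{k\ge1}\P(-\xi_k<S_{k-1}\le0)
=\E\big[\#\{j\ge0:-\xi_0<S_j\le0\}\big]\ \ge\ \E[\xi_0^+],
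\]
since the walk visits every nonpositive integer. Thus $\liminf_n\Gamma_n\ge\E[\xi_1^+]$ by
\eqref{Gamma}. As $\E[\xi_1^+]\le\E[A_1]=\rho$, letting $n\to\infty$ in Theorem~\ref{thm:max}
gives
\[
\tfrac12\Lambda\le\E\Big[\sup_{k\ge0}S_k\Big]\le\min\{3\Lambda,\ 2\Lambda+\rho\}.
\]
Together with \eqref{reduction}, this proves our main result.

\begin{theorem}\label{thm:queue}
Consider the queue of Section~\ref{model}, with $\rho<1$ and with $\E[B^2]$ and $\E[U^2]$
finite. Let $\Lambda$ and $\theta$ be given by \eqref{Lambda} and \eqref{theta}. Then
\[
\tfrac12(\rho+\theta+\Lambda)\ \le\ \E[X^{arb}]\ \le\ 2(\rho+\theta+\Lambda).
\]
In particular, the mean queue length is finite if and only if $\Lambda<\infty$.
\end{theorem}

\begin{remark}
Spitzer's formula is not an identity for admissible sequences. For $\xi_j=2J_j-1$, with $(J_j)$
as in (M), enumerating the words of length three gives
\[
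M_3-\Lambda_3=\frac{pq(1-p-q)}{3(p+q)}.
\]
We do not know whether the constants $1/2$ and $2$ are the best possible.
\end{remark}

\begin{remark}\label{counter}
No universal upper constant exists for general semi-Markov services. Take $\lambda=1$, $B=1$,
$U=0$, a large integer $T$ and $h=T^{2/3}$. Let $2T$ types follow each other cyclically: one with
service time $h$, then $T-1$ with service time $1$, then $T$ with service time $0$. Each of the
$T$ customers after the long one starts service with at least $h-1$ others waiting on average.
So $\E[X^{arb}]\ge(h-1)/2$.

Let $\mu_n$ be the conditional mean of $S_n$ given the first type. It is positive only if
$n\le2T$ and a long service occurs among the first $h$ customers, and it never exceeds $h$. Since
$\E|S_n-\mu_n|\le\sqrt n$, we get $\E[S_n^+]\le h^2/T+\sqrt n$. For $n\ge8T$ we have
$\mu_n\le-n/4$, and the fourth central moment of the Poisson distribution gives
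$\E[S_n^+]\le4n^2/(n/4)^3$. Hence $\Lambda=O(\sqrt T)$, and
$\E[X^{arb}]/(\rho+\Lambda)\to\infty$.
\end{remark}

\section{Heavy-traffic analysis}\label{heavy}

The constants in Theorem~\ref{thm:queue} are absolute. The theorem therefore determines the order
of the mean queue length in every heavy-traffic regime within our model, including regimes in
which the number of sources and their correlation times grow as $\rho\uparrow1$. We first show
that the formula becomes exact in the regime of \cite{source}. We then pass to continuous-time
models, in which the dependence remains visible on the time scale of the queue.

\subsection{A fixed number of types}

\begin{proposition}\label{prop:ht}
Suppose that there are no sources of kind (P), and that $B$ and $G_1$ have finite fourth moments.
Let $\rho\uparrow1$ by increasing $\lambda$ only. Then $(1-\rho)\E[X^{arb}]$ and
$(1-\rho)\Lambda$ both tend to $\sigma^2/2$, where
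\[
\sigma^2=\frac{\E[B^2]}{\E[B]}+\frac1{\E[G_1]^2}\sum_{j\in\mathbb Z}\operatorname{Cov}(G_0,G_j).
\]
\end{proposition}

\begin{proof}
Put $\varepsilon=1-\rho$ and $\tilde S_n=S_n+n\varepsilon$. The sum $A_1+\dots+A_n$ is a compound
Poisson process evaluated at $G_1+\dots+G_n$. Apply the functional central limit theorems for
that process and for finite Markov additive processes, with a random time change. They show that
$\varepsilon S_{\lfloor t/\varepsilon^2\rfloor}$ converges weakly to $\sigma\beta(t)-t$, where
$\beta$ is a standard Brownian motion.

The chains mix geometrically, so $\E[\tilde S_n^4]\le Cn^2$ uniformly in $\rho$. For a stationary
sequence such a bound implies $\E[\max_{k\le n}\tilde S_k^4]\le C'n^2$, with $C'$ depending only
on $C$ \cite{moricz}. Hence
\[
\E\Big[\max_{n\le k\le2n}S_k^+\Big]\le\frac{4C'n^2}{(n\varepsilon)^3}.
\]
Summing over dyadic blocks, the indices $n>T/\varepsilon^2$ contribute $O(1/T)$ both to
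$\varepsilon\E[\sup_nS_n]$ and to $\varepsilon\Lambda$, uniformly in $\varepsilon$. For
$n\le T/\varepsilon^2$, the moment bound gives uniform integrability, and
$\E[S_n^+]=O(\sqrt n)$ gives dominated convergence of the Riemann sums. The two limits are
therefore
\[
\E\Big[\sup_{t\ge0}(\sigma\beta(t)-t)\Big]\qquad\text{and}\qquad
\int_0^\infty\E[(\sigma\beta(t)-t)^+]\,\frac{dt}t ,
\]
and both equal $\sigma^2/2$. Finally, $\rho+\theta$ remains bounded in \eqref{reduction}.
\end{proof}

\subsection{Fluid and Gaussian models}

Consider a net input process
\begin{equation}\label{ct}
S(t)=S^0(t)+\sum_{i=1}^K\int_0^tJ_i(s-)\,dY_i(s)+\zeta(t),\qquad t\ge0,
\end{equation}
whose ingredients are independent and satisfy the following conditions.
\begin{itemize}
\item $S^0$ is a L\'evy process with finite variance and arbitrary drift.
\item Each $J_i$ is a stationary irreducible continuous-time Markov chain on $\{0,1\}$, and each
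$Y_i$ is a nondecreasing L\'evy process with finite mean.
\item $\zeta$ is a continuous centered Gaussian process with stationary increments and variance
$v(t)=2\int_0^t(t-s)r(s)\,ds$. Here $r$ is integrable near $0$ and completely monotone, that is,
$r(s)=\int e^{-\gamma s}\,\eta(d\gamma)$ for a measure $\eta$ on $[0,\infty)$.
\end{itemize}
Any of the terms may be absent. Linear $Y_i$ give the fluid model of \cite{ams} with
non-identical sources. Compound Poisson $Y_i$ give superposed interrupted Poisson streams with
general job sizes. By reversibility, the stationary workload of the queue with net input $S$ is
distributed as $\sup_{t\ge0}S(t)$.

\begin{theorem}\label{thm:ct}
For every process \eqref{ct} and every $T\in(0,\infty]$,
\[
\frac12\int_0^T\E[S(t)^+]\,\frac{dt}t\ \le\ \E\Big[\sup_{0\le t\le T}S(t)\Big]\ \le\
2\int_0^T\E[S(t)^+]\,\frac{dt}t .
\]
\end{theorem}

\begin{proof}
By monotone convergence we may take $T<\infty$.

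First let $\zeta=0$. Put $h=T/n$, and define $S^h$ by replacing $J_i(s-)$ in \eqref{ct} by
$J_i(jh)$ for $jh<s\le(j+1)h$. A two-state chain sampled at equal intervals has $p+q<1$, so the
increments of $S^h$ on the grid are admissible. Moreover,
\[
\E\Big[\sup_{t\le T}|S(t)-S^h(t)|\Big]=O(h),\qquad \E|S^h(t)|\le C\sqrt t\quad(t\le T).
\]
By right-continuity and dominated convergence, $M_n\to\E[\sup_{t\le T}S(t)]$. With
$t_h=h\lceil t/h\rceil$, dominated convergence also gives
\[
\Lambda_n=\int_0^T\E[S^h(t_h)^+]\,\frac{dt}{t_h}\to\int_0^T\E[S(t)^+]\,\frac{dt}t .
\]
Since $\E[\xi_1^+]\le C\sqrt h\to0$, Theorem~\ref{thm:max} gives the claim.

Next let $\eta$ consist of finitely many atoms in $(0,\infty)$. For an atom of mass $u$ at
$\gamma$, take a stationary chain on $\{-\sqrt u,\sqrt u\}$ that switches at rate $\gamma/2$. The
sum of these independent chains has covariance function $r$. Add $m$ independent copies of this
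sum, divide by $\sqrt m$, and integrate over time to obtain $\zeta_m$. The claim holds with
$\zeta_m$ in place of $\zeta$ by the first step, because constant rates can be absorbed into
$S^0$. We have
\[
\E[(\zeta_m(t)-\zeta_m(s))^2]\le r(0)(t-s)^2,\qquad
\E\Big[\sup_{t\le T}\zeta_m(t)^2\Big]\le r(0)T^2 .
\]
By the central limit theorem and Kolmogorov's tightness criterion, $\zeta_m$ converges weakly to
$\zeta$ in $C[0,T]$. The suprema are uniformly integrable, and the integrands are dominated by
$C/\sqrt t$. So the inequalities pass to the limit.

For general $\eta$, discard the mass on $(m,\infty)$, and move the mass at each remaining
$\gamma$ to $(\lfloor m\gamma\rfloor+1)/m$. The resulting measures have finitely many atoms.
Their variance functions satisfy $v_m\to v$ and $v_m(t)\le v(t)\le Ct$ on $[0,T]$. The
corresponding Gaussian processes have fourth moments of increments at most $3C^2(t-s)^2$. They
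therefore converge weakly to $\zeta$, with suprema bounded in $L^4$, and we pass to the limit as
before.
\end{proof}

\begin{remark}
A function of a stationary reversible finite Markov chain in continuous time has a completely
monotone covariance. So Theorem~\ref{thm:ct} covers the Gaussian limit of many independent
reversible sources, whatever their number of states. It also covers fractional Brownian motion
with $H\in(1/2,1)$. With unit negative drift and $T=\infty$, the integral then equals
$\frac{1-H}{2H}\E[|\beta(1)|^{1/(1-H)}]$. Our two bounds differ by a factor $4$, while those in
\cite{bdm} differ by a factor of at least $2/(1-H)$.
\end{remark}

\section{Numerical example}\label{numerical}

We end with a case in which both the true mean and $\Lambda$ can be found in closed form. Take
$B=1$, $U=0$ and a single source of kind (M), with transition matrix $P$. Service times are
exponential with mean $1$ when the source is on, and zero when it is off. Then
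$\rho=\lambda p/(p+q)$ and $Y_1(z)=1/(1+\lambda-\lambda z)$.

For $1\le z<z_1=1+1/\lambda$, let $t(z)$ be the largest eigenvalue of
$P\operatorname{diag}(1,Y_1(z))$. The equation $t(z)=z$ holds at $z=1$ and at the larger root
$z_0$ of
\[
\lambda z^2-\big(1+\lambda(1-p)\big)z+1-p-q=0 .
\]
Every upward passage of $(S_n)$ occurs with the source on and has a geometric overshoot. The
exponential martingale with base $z_0$, together with $\P(X^{arb}\ge1)=\rho$, then gives
$\P(X^{arb}\ge j)=\rho z_0^{1-j}$ for $j\ge1$. So the mean number waiting is $\rho/(z_0-1)$.

To find $\Lambda$, write
\[
\E[S_n^+]=\frac1{2\pi i}\oint\frac{z^{-n}\Phi_n(z)}{(z-1)^2}\,dz,
\]
integrating over a circle around $0$ with radius in $(1,z_0)$. For $0<u<1$, the rational function
$\sum_n(u/z)^n\Phi_n(z)$ has one pole outside this circle, at the point of $(z_0,z_1)$ where
$ut(z)=z$. Take the residue there and integrate against $du/u$. If $\kappa(z)$ denotes the
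coefficient of $t(z)^n$ in the spectral decomposition of $\Phi_n(z)$, the result is
\[
\Lambda=\int_{z_0}^{z_1}\frac{\kappa(z)}{(z-1)^2}\,dz
=\int_{z_0}^{z_1}\frac{\rho\,t'(z)}{(t(z)-1)^2}\,dz=\frac{\rho}{z_0-1}.
\]
The second equality uses $\kappa=\frac p{p+q}\big(\frac{Y_1-1}{t-1}\big)^2\frac{dt}{dY_1}$, which
follows from the eigenvector equations. In this example Spitzer's formula is therefore exact at
every load, although the service times are dependent.

Table~\ref{tab} takes $p=q=0.01$. It compares $\Lambda$ with the Pollaczek--Khinchine value
$2\rho^2/(1-\rho)$, which ignores the dependence, and with the heavy-traffic value
$\sigma^2/(2(1-\rho))=51/(1-\rho)$. Each of these two is wrong by a factor of more than twenty at
some load.

\begin{table}[ht]
\centering
\begin{tabular}{l|ccccc}
$\rho$ & 0.2 & 0.4 & 0.6 & 0.8 & 0.95\\ \hline
Exact value, equal to $\Lambda$ & 0.132 & 1.37 & 18.8 & 125 & 875\\
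Independent service times & 0.100 & 0.533 & 1.80 & 6.40 & 36.1\\
Heavy-traffic formula & 63.75 & 85 & 127.5 & 255 & 1020
\end{tabular}
\caption{The mean number of waiting customers for $p=q=0.01$.}\label{tab}
\end{table}

\begin{thebibliography}{99}
\bibitem{questa} Abhishek, M.~Boon, O.~Boxma and R.~N\'u\~nez-Queija. A single-server queue with
batch arrivals and semi-Markov services. \emph{Queueing Systems} 86, 2017.
\bibitem{source} Abhishek, M.~Boon and R.~N\'u\~nez-Queija. Heavy-traffic analysis of the
$M^X/\text{semi-Markov}/1$ queue. arXiv:1812.02404, 2018.
\bibitem{ams} D.~Anick, D.~Mitra and M.~M.~Sondhi. Stochastic theory of a data-handling system
with multiple sources. \emph{Bell System Technical Journal} 61, 1982.
\bibitem{bdm} K.~Bisewski, K.~D\c{e}bicki and M.~Mandjes. Bounds for expected supremum of
fractional Brownian motion with drift. arXiv:2005.04919, 2020.
\bibitem{falin} G.~Falin and A.~Falin. Heavy traffic analysis of M/G/1 type queueing systems with
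Markov-modulated arrivals. \emph{TOP} 7, 1999.
\bibitem{fc} S.~W.~Fuhrmann and R.~B.~Cooper. Stochastic decompositions in the M/G/1 queue with
generalized vacations. \emph{Operations Research} 33, 1985.
\bibitem{grosof} I.~Grosof, Y.~Hong and M.~Harchol-Balter. Analysis of Markovian arrivals and
service with applications to intermittent overload. arXiv:2405.04102, 2024.
\bibitem{kac} M.~Kac. Toeplitz matrices, translation kernels and a related problem in probability
theory. \emph{Duke Mathematical Journal} 21, 1954.
\bibitem{loynes} R.~M.~Loynes. The stability of a queue with non-independent inter-arrival and
service times. \emph{Proceedings of the Cambridge Philosophical Society} 58, 1962.
\bibitem{moricz} F.~M\'oricz. Moment inequalities and the strong laws of large numbers.
\emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 35, 1976.
\bibitem{mukeru} S.~Mukeru and M.~P.~Mulaudzi. On the second moment of the maximum of fractional
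Brownian motion. arXiv:2611.38827, 2026.
\bibitem{neuts} M.~F.~Neuts. The single server queue with Poisson input and semi-Markov service
times. \emph{Journal of Applied Probability} 3, 1966.
\bibitem{spitzer} F.~Spitzer. A combinatorial lemma and its application to probability theory.
\emph{Transactions of the American Mathematical Society} 82, 1956.
\bibitem{stern} T.~E.~Stern and A.~I.~Elwalid. Analysis of separable Markov-modulated rate models
for information-handling systems. \emph{Advances in Applied Probability} 23, 1991.
\bibitem{viterbi} A.~M.~Viterbi. Approximate analysis of time-synchronous packet networks.
\emph{IEEE Journal on Selected Areas in Communications} 4, 1986.
\end{thebibliography}
\end{document}
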